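# Identifying Clusters of Functional Data under an Unknown Transformation of the Whole Curve When Covariate Effects Have Full Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cluster analysis of non-Gaussian functional data often assumes that a monotone transformation, applied at each time point, makes every cluster normal. It is then unclear whether the clusters belong to the population or to the chosen scale. We study the model $H(Y)=A+BX$, where $H$ is an unknown one-to-one transformation of the whole curve into a space of unknown finite dimension. The pair $(A,B)$ is independent of the covariates $X$, and the clusters are the values of the slope matrix $B$. The slopes must have full row rank and satisfy moment conditions, but $X$ need only range over a small ball.

We prove that if $A$ contains an independent normal component, however small, then the dimension and the number of clusters, finite or infinite, are identified, although $H$ is only measurable. With finitely many clusters, their proportions, slopes and error distributions are identified up to an affine change of coordinates. Under one further rank condition, so is $H$. The normal component can be dropped if the transformations are bi-Lipschitz, the slopes are well conditioned and a local variability condition holds. With a normal component and bounded, uniformly positive square slopes, an unknown transformation of the covariates, with range containing a ball, is also identified. For bi-Lipschitz models with known bounds, a minimum distance estimator selects the number of clusters consistently, and its probability of finding too many is controlled at every sample size.

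**Keywords:** Cluster analysis; Functional data; Identifiability; Random coefficients; Transformation model

## 1 Introduction

Curves are often clustered to learn whether different groups of subjects respond differently to the same covariates. The answer can depend on the distribution assumed within a group. Bauer and Curran (2003) showed that normal mixtures report several groups when a single non-normal population has been sampled. Jiang et al. (2022) responded with a mixture of functional regressions for $H(Y(t))$, where $H$ is an unknown increasing function. They estimated $H$ together with the number of clusters.

A transformation applied at each time point can repair marginal distributions, but the dependence within a cluster must already be Gaussian. To make a general random vector normal, one must transform it as a whole (Rosenblatt, 1952). Once such transformations are allowed, any absolutely continuous distribution can be turned into a normal mixture with any number of components. Without covariates, the number of clusters then has no meaning. We ask whether covariates restore it. Can a re-expression of the curves create clusters, merge them, or turn a continuum of covariate effects into a few discrete ones?

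Two lines of work treat parts of this question. The first allows heterogeneous effects on a known scale. It includes mixtures of regressions with unspecified errors (Hunter and Young, 2012; Kitamura and Laage, 2018; Ma et al., 2018) and linear random coefficient models (Beran and Millar, 1994; Masten, 2018). Gaillac and Gautier (2021) use quasi-analytic continuation to handle covariates with small support, and also treat a single-index panel model.

The second allows an unknown scale with effects common to all subjects. Horowitz (1996) and Chiappori et al. (2015) consider scalar responses. Closest to our setting, Matzkin (2008), Berry and Haile (2018) and Saengkyongam et al. (2024) identify vector transformations when the covariates shift every subject equally. Related results require conditionally independent latent coordinates (Hyvärinen et al., 2019; Khemakhem et al., 2020), or normal mixtures seen through piecewise affine or coordinatewise maps (Kivva et al., 2022; Zhang et al., 2026). None of these works covers a general vector transformation together with an unspecified distribution of slope matrices.

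We identify such a model when the covariates move every latent direction for every subject, under the conditions of Section 3. To see the idea, suppose first that the covariates range over the whole space. For each subject, consider the covariate values that would produce a given curve $y$. They form an affine subspace, whose position is an affine function of $H(y)$. We show that the data determine a weighted distribution of the distance from any point to this subspace. A mixed difference of the squared distance recovers $H$, and its behavior far from the origin recovers the clusters. The starting device, integrating over the covariates to remove a Jacobian, was used for common effects by Berry and Haile (2014, 2018).

It remains to pass from a small ball of covariate values to the whole space. With a normal component this is analytic continuation. Without one, neither the errors nor the transformations need be smooth. We prove that the map between two competing scales is nevertheless quasi-analytic. We then adapt the sweeping argument of Holmgren's uniqueness theorem (Hörmander, 1990, Section 8.6). A separate argument with entire functions handles an unknown transformation of the covariates.

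Section 2 gives the model and the estimator, and Section 3 states the theorems. Section 4 applies them to the model of Jiang et al. (2022) and shows what fails without the conditions. Section 5 discusses the limitations. The proofs are in the Supplementary Material at the end of the paper.

## 2 Model and Estimation

### 2.1 Model and objective function

Let $Y$ take values in a complete separable metric space $\mathcal Y$, such as $L^2[0,1]$, or $\mathbb R^d$ for a curve recorded at $d$ times. Let $X\in\mathbb R^p$. A model is a triple $\theta=(m,f,Q)$. Here $m\ge1$, the map $f:\mathbb R^m\to\mathcal Y$ is Borel and one-to-one, and $Q$ is the law of a vector $A\in\mathbb R^m$ and an $m\times p$ matrix $B$. The range of $f$ is a Borel set, on which $H=f^{-1}$ is Borel. We assume

$$H(Y)=A+BX,\qquad (A,B)\sim Q\ \text{ independent of }X. \tag{2.1}$$

Write $P_\theta^x$ for the law of $f(A+Bx)$. The map $f$ may mix time points in any way, as in nonlinear manifold models for curves (Chen and Müller, 2012).

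The number of clusters $K=K(\theta)$ is the number of values of $B$, with $K=\infty$ if no finite set carries its law. When $K<\infty$, cluster $k$ has slope $B_k$ and probability $\pi_k>0$, and $A_k$ has the law of $A$ given $B=B_k$. Growth curves, random effects and errors are all part of $A_k$. Groups with the same slope therefore count as one cluster.

An invertible affine map $T(z)=Lz+c$ changes $\theta$ into $T\theta=(m,f\circ T^{-1},TQ)$, where $TQ$ is the law of $(LA+c,LB)$. This leaves every $P_\theta^x$ unchanged, so identification can hold only up to such maps.

For estimation, let $\mathcal Y=\mathbb R^d$ and let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$ under $\theta_0=(m_0,f_0,Q_0)$. For a signed measure $\mu$ on $\mathbb R^{p+d}$, put $\|\mu\|_{\mathcal K}^2=\iint e^{-|v_1-v_2|^2}\mu(dv_1)\mu(dv_2)$, the kernel norm of Gretton et al. (2012). The objective function is

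$$D_n(\theta)=\Big\|\frac1n\sum_{i=1}^n\delta_{X_i}\otimes\big(\delta_{Y_i}-P_\theta^{X_i}\big)\Big\|_{\mathcal K}. \tag{2.2}$$

### 2.2 Selection of the number of clusters

Fix $\Gamma\ge1$. Let $\Theta$ consist of the models, of any dimension $m$, that satisfy Condition (A3) below with this $\Gamma$. For $\alpha_n\in(0,1)$, set

$$\lambda_n=\frac{1+\sqrt{\log(1/\alpha_n)}}{\sqrt n},\qquad \widehat K=\min\{K(\theta):\theta\in\Theta,\ D_n(\theta)\le\lambda_n\}. \tag{2.3}$$

Let $\widehat\theta=(\widehat m,\widehat f,\widehat Q)$ be any model attaining the minimum. If the set is empty, put $\widehat K=\infty$ and choose $\widehat\theta$ arbitrarily. Taking the simplest model in a confidence set follows Donoho (1988).

## 3 Identification and large sample properties

Let $\mathcal X\subset\mathbb R^p$ be an open ball, however small. For $B$ of rank $m$, put $B^+=B'(BB')^{-1}$ and $\kappa(B)=\det(BB')^{-1/2}$. Let $E^*$ denote expectation under the law with density $\kappa(B)/E\kappa(B)$ relative to $Q$. We use the following conditions in different combinations.

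**(A1)** $B$ has rank $m$ almost surely, $E\{\kappa(B)(1+\|B^+\|)\}<\infty$, and $Ee^{c\|B\|^2}<\infty$ for some $c>0$.

**(A2)** $A=A^\circ+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I_m)$ is independent of $(A^\circ,B)$, for some $\sigma>0$.

**(A3)** For some $\Gamma\ge1$, both $f$ and $H$ are $\Gamma$-Lipschitz, and almost surely $B$ has $m$ singular values in $[\Gamma^{-1},\Gamma]$.

**(A4)** For every $z\in\mathbb R^m$, the vectors $(\rho_w(z),\nabla\rho_w(z))$, $w\in C_c^\infty(\mathcal X)$, span $\mathbb R^{m+1}$, where

$$\rho_w(z)=E\Big[\kappa(B)\int_{\ker B}w\{B^+(z-A)+v\}\,dv\Big]. \tag{3.1}$$

**(A5)** The $p\times m$ matrix $\Omega=E^*B^+$ has rank $m$.

Condition (A1) requires $p\ge m$. It holds for finitely many slopes of rank $m$, and it follows from (A3). By the Wishart eigenvalue density, it also holds for nondegenerate normal slopes when $p\ge m+2$. In (A2), $\sigma$ is unknown and $A^\circ$ is arbitrary. No condition involves moments of $A$.

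We use (A4) only together with (A3). Then $\rho_w$ is smooth, and it is the density of the signed measure $\int w(x)P(A+Bx\in\cdot)\,dx$. When $p=m$, the integral in (3.1) means evaluation at $v=0$. If $A+Bx$ has a positive $C^1$ density $\rho(z,x)$, then (A4) says that there are no $z$ and $e\ne0$ for which $e'\nabla_z\log\rho(z,x)$ is constant over $x\in\mathcal X$.

For one cluster with a positive $C^2$ error density, (A4) holds if the Hessian of the log density is nonsingular on a dense set. Berry and Haile (2018) use conditions of this kind. Section S6 shows that (A2), (A3) and (A5) together imply (A4), and that (A4) survives perturbations that destroy (A2).

Condition (A5) excludes an exact cancellation among the slopes. It holds, for example, if $p=m$ and $B+B'$ is positive definite almost surely.

Quantities belonging to a second model $\tilde\theta$ carry a tilde.

**Theorem 3.1.** *Let $P_\theta^x=P_{\tilde\theta}^x$ for all $x\in\mathcal X$. Suppose that either*

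*(a) both models satisfy (A1), and $\theta$ satisfies (A2); or*

*(b) both models satisfy (A3), and $\theta$ satisfies (A4).*

*Then the following statements hold.*

*(i) $P_\theta^x=P_{\tilde\theta}^x$ for all $x\in\mathbb R^p$. Moreover $\tilde m=m$ and $\tilde K=K$, whether $K$ is finite or not.*

*(ii) If $K<\infty$, then $\tilde Q=TQ$ for an invertible affine map $T$.*

*(iii) If $\theta$ satisfies (A5), then $\tilde H\circ f$ equals an invertible affine map $T$ Lebesgue almost everywhere. If also $K<\infty$, then $\tilde Q=TQ$ for this $T$.*

In case (a) the transformations need not be continuous, and the competing model need not have a normal component. When $K<\infty$, part (iii) identifies the joint law of the covariates, the curve and the cluster label. The membership probabilities are then identified up to relabeling.

The next theorem removes the assumption that the covariates enter on a known scale. Let them take values $u$ in an arbitrary set $\mathcal U$, and replace (2.1) by

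$$H(Y)=A+Bg(u), \tag{3.2}$$

where $g:\mathcal U\to\mathbb R^m$ is unknown and the law of $(A,B)$ does not depend on $u$.

**(A6)** The range of $g$ contains an open ball. The matrix $B$ is square, and there are constants $c,C>0$ such that almost surely $\|B\|\le C$ and $v'Bv\ge c|v|^2$ for all $v\in\mathbb R^m$.

**Theorem 3.2.** *Let two models of the form (3.2) satisfy (A6) and give the same law of $Y$ for every $u\in\mathcal U$. Let the first satisfy (A2). Then $\tilde m=m$ and $\tilde K=K$. There are invertible matrices $S,L$ and vectors $b,c$ such that*

$$\tilde g=Sg+b\ \text{ on }\mathcal U,\qquad \tilde H(f(z))=Lz+c\ \text{ for almost every }z.$$

*If $K<\infty$, then $(\tilde A+\tilde Bb,\tilde BS)$ has the law of $(LA+c,LB)$.*

With $m=1$ and $u$ equal to time, (3.2) is a latent growth model with an unknown response scale and an unknown growth curve. Under the stated conditions, both are identified from one visit per subject.

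**Theorem 3.3.** *Let $\theta_0\in\Theta$ and $K_0=K(\theta_0)$.*

*(i) For every $n$, the event $\{\widehat K>K_0\}$ has outer probability at most $\alpha_n$.*

*Suppose also that the support of $X$ contains $\mathcal X$, that $\theta_0$ satisfies (A2) or (A4), and that $\sum_n\alpha_n<\infty$ and $\lambda_n\to0$. Then, almost surely:*

*(ii) $\widehat m\to m_0$ and $\widehat K\to K_0$, including when $K_0=\infty$.*

*(iii) If $K_0<\infty$, there are invertible affine maps $T_n$ such that $T_n\widehat Q\to Q_0$ weakly. Under (A5), they can be chosen so that also $\widehat f\circ T_n^{-1}\to f_0$ locally uniformly.*

The choice $\alpha_n=n^{-2}$ meets these requirements. Part (i) bounds the overextraction described by Bauer and Curran (2003), for every error distribution and every transformation allowed in $\Theta$. By part (ii), $\widehat K$ settles at a finite value exactly when there are finitely many covariate effects.

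## 4 Examples

**Example 1: the model of Jiang et al. (2022).** Fix $m$ visit times and stack the time-dependent covariates into $X$, assumed to range over an open set. Then $B_k=I_m\otimes\beta_k'$, and $A_k$ is normal with the $k$th growth curve as its mean. Suppose that the $\beta_k$ are distinct and nonzero and that the covariance matrices are nonsingular. Then (A1) and (A2) hold.

No other model satisfying (A1) can therefore reproduce the data with a different number of clusters, whatever its errors and its transformation of the curve. If the competing slopes have the same Kronecker form, then $L$ is a multiple of $I_m$. The $\beta_k$ and the differences between growth curves are then determined up to one common factor.

Here $\Omega$ is proportional to $I_m\otimes\sum_k\pi_k|\beta_k|^{-m-2}\beta_k$. So (A5) holds if one covariate has an effect of the same strict sign in every cluster, as in their fitted housing model.

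**Example 2: full row rank cannot be dropped.** Let $A\sim N(0,I_2)$ and $B=\operatorname{diag}(1,0)$. Any bijective Borel transformation of the second coordinate gives another model of the form (2.1).

**Example 3: some condition on the errors is needed.** Let $m=p=1$ and $|x|<1$. Take $B_1=1$ and $B_2=2$, with $A_1$ uniform on $[0,1]$ and $A_2$ uniform on $[10,11]$. The map $z\mapsto\min\{z,(z+5)/2\}$ turns the two clusters into one with slope 1. Both models satisfy (A3) and (A5).

**Example 4: the roles of (A5) and of finite $K$.** Let $B$ be a uniform rotation of the plane, independent of $A\sim N(0,I_2)$, so that $\Omega=0$. The law of $A+Bx$ is rotation invariant. Rotating each circle about the origin through its own angle preserves this law, so $H$ is not identified. Taking $B$ uniform on all orthogonal matrices also preserves it. Hence Theorem 3.1(ii) does not extend to $K=\infty$.

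**Example 5: two unknown scales can be confounded.** Let $A$ have density $1/(\pi\cosh a)$, and let $B=\pm1$ be an independent fair sign. Then

$$P(A+Bg\le h)=\frac{\arctan e^{h-g}+\arctan e^{h+g}}{\pi}=\frac12+\frac1\pi\arctan\frac{\sinh h}{\cosh g}.$$

A centered Cauchy response with scale $s(u)>1$ thus satisfies (3.2) for every $\gamma\ge1$, with $H(y)=\operatorname{arsinh}(\gamma y)$ and $g(u)=\operatorname{arcosh}(\gamma s(u))$. Theorem 3.2 fails if both the normal component and the positivity of $B$ are removed.

## 5 Concluding remarks

Under the conditions of Theorem 3.1, the number of distinct covariate effects is a property of the conditional distribution of the curves. It does not depend on a choice of scale or on normal clusters.

The main restriction is full row rank. It excludes the model of Jiang et al. (2022) with several visits and only time-invariant covariates, where each $B_k$ has rank one. We obtain no convergence rates for $\widehat f$ or $\widehat Q$. The estimator needs a known bound $\Gamma$ and solves a nonconvex problem, for which we give no algorithm. For (3.2) we prove identification only. We also do not know whether the Lipschitz condition in case (b) is necessary.

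## Supplementary Material

Throughout, $\psi=\tilde H\circ f$ wherever this is defined. Theorem 3.1 follows by combining Proposition S1 with Section S2 in case (a), and with Section S3 in case (b).

### S1 Models that agree at all covariate values

**Proposition S1.** *If both models satisfy (A1) and $P_\theta^x=P_{\tilde\theta}^x$ for all $x\in\mathbb R^p$, then conclusions (i)–(iii) of Theorem 3.1 hold.*

*Proof.* **Step 1: the distance identity.** Define

$$\Delta(z,x)=|B^+(z-A-Bx)|^2,\qquad \Lambda_\tau(z,x)=E^*e^{-\tau\Delta(z,x)},\quad\tau>0.$$

Decompose $x_1-x=B^+s+v$ orthogonally, with $s\in\mathbb R^m$ and $v\in\ker B$. Then $dx_1=\kappa(B)\,ds\,dv$. Hence, for Borel $F\subset\mathbb R^m$,

$$\int e^{-\tau|x_1-x|^2}P(A+Bx_1\in F)\,dx_1=(\pi/\tau)^{(p-m)/2}\,E\kappa(B)\int_F\Lambda_\tau(z,x)\,dz. \tag{S.1}$$

Let $\nu$ and $\tilde\nu$ be the images of Lebesgue measure under $f$ and $\tilde f$. They are $\sigma$-finite. By (S.1),

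$$(\tau/\pi)^{m/2}E\kappa(B)\,\Lambda_\tau(H(y),x)\,\nu(dy)=(\tau/\pi)^{\tilde m/2}E\kappa(\tilde B)\,\tilde\Lambda_\tau(\tilde H(y),x)\,\tilde\nu(dy).$$

Both densities are positive, so $\nu$ and $\tilde\nu$ are equivalent. Outside one null set of $y$, the corresponding identity with $d\tilde\nu/d\nu\in(0,\infty)$ holds for all rational $(\tau,x)$. By continuity it holds for all $(\tau,x)$.

As $\tau\to0$, both $\Lambda_\tau$ and $\tilde\Lambda_\tau$ tend to 1. This forces $\tilde m=m$ and $d\tilde\nu/d\nu=E\kappa(B)/E\kappa(\tilde B)$. Thus there is a set $G\subset\mathbb R^m$, with both $G$ and $\psi(G)$ of full Lebesgue measure, such that

$$\Lambda_\tau(z,x)=\tilde\Lambda_\tau(\psi(z),x)\qquad(z\in G,\ x\in\mathbb R^p,\ \tau>0). \tag{S.2}$$

By uniqueness of Laplace transforms, $\Delta(z,x)$ and $\tilde\Delta(\psi(z),x)$ have the same law under their respective weighted measures.

**Step 2: the transformation.** For $z_1,z_2\in G$, consider

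$$\tau^{-1}\big\{e^{-\tau\Delta(z_1,x)}-e^{-\tau\Delta(z_1,0)}-e^{-\tau\Delta(z_2,x)}+e^{-\tau\Delta(z_2,0)}\big\}.$$

This is a second difference of $v\mapsto\tau^{-1}e^{-\tau|v|^2}$ with increments $B^+(z_1-z_2)$ and $-B^+Bx$. The Hessian of this function has norm at most 2 and tends to $-2I$ as $\tau\to0$. Also, $B^+B$ is the orthogonal projection onto the range of $B^+$. The difference is therefore bounded by $2\|B^+\|\,|z_1-z_2|\,|x|$ and tends to $2x'B^+(z_1-z_2)$.

By (A1), (S.2) and dominated convergence,

$$\Omega(z_1-z_2)=\tilde\Omega\{\psi(z_1)-\psi(z_2)\}.$$

Under (A5), the left side spans an $m$-dimensional space. So $\tilde\Omega$ has rank $m$, and $\psi$ agrees on $G$ with an invertible affine map $T$.

**Step 3: the number of clusters.** Fix $s\in\mathbb R^m$ and choose $z_n\in G$ with $|\psi(z_n)-ns|\le1$. Then $\tilde\Delta(\psi(z_n),0)/n^2$ is bounded in probability. Since $\Delta(z_n,0)\ge|z_n-A|^2/\|B\|^2$, Step 1 shows that $z_n/n$ is bounded. Pass to a subsequence with $z_n/n\to z$. Apply Step 1 at $(z_n,nx)$ and divide by $n^2$. For every $x$, under the weighted measures,

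$$|B^+(z-Bx)|^2\ \overset{d}{=}\ |\tilde B^+(s-\tilde Bx)|^2. \tag{S.3}$$

For any matrix $B$ of rank $m$,

$$|B^+(s-Bx)|^2=|B^+s|^2-2x'B^+s+|B^+Bx|^2. \tag{S.4}$$

Different matrices thus give different polynomials in $(s,x)$.

Suppose that $K<\tilde K$. Choose $K+1$ matrices of rank $m$ in the support of $\tilde B$, and a point $(s,x)$ at which their polynomials take distinct values. The right side of (S.3) then has at least $K+1$ support points, and the left side has at most $K$. This is a contradiction. By symmetry, $\tilde K=K$.

**Step 4: slopes and proportions.** Let $K<\infty$. Choose $s$ outside the kernels of all nonzero matrices of the forms $\tilde B_i^+-\tilde B_j^+$ and $B_k^+B_1\tilde B_i^+-\tilde B_j^+$. Take $z_n$ and $z$ as in Step 3.

By (S.4), the $K$ polynomials in $x$ on the right of (S.3) are distinct. Evaluate (S.3) at an $x$ where any two different polynomials from either side take different values. The two sides must consist of the same polynomials with the same weights. After relabeling, their linear terms and weights give

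$$B_k^+z=\tilde B_k^+s,\qquad \frac{\pi_k\kappa(B_k)}{E\kappa(B)}=\frac{\tilde\pi_k\kappa(\tilde B_k)}{E\kappa(\tilde B)}.$$

Put $N=B_1\tilde B_1^+$. Then $z=Ns$ and $(B_k^+N-\tilde B_k^+)s=0$. The choice of $s$ gives $\tilde B_k^+=B_k^+N$ for every $k$. Hence $N$ is invertible and $\tilde B_k=N^{-1}B_k$. Since $\kappa(\tilde B_k)=|\det N|\kappa(B_k)$, we also obtain $\tilde\pi_k=\pi_k$.

Replace $\tilde H$ by $N\tilde H$, which preserves (S.2). Now $\tilde B_k=B_k$ and $\psi(z_n)/n\to z$.

**Step 5: error distributions.** The affine subspaces $\{x:B_kx=z\}$ have equal dimension. They are distinct, because their nearest points $B_k^+z$ to the origin are distinct. For each $k$, choose $x_k$ in the $k$th subspace and in no other.

For $a\in\mathbb R^m$, apply (S.2) with $\tau=1$ at $z_n$ and $x=nx_k+B_k^+(z_n-nz+a)$. In both models, the distance for each cluster $j\ne k$ tends to infinity. With $c_n=\psi(z_n)-z_n$, we obtain

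$$E\exp\{-|B_k^+(a+A_k)|^2\}=E\exp\{-|B_k^+(a+\tilde A_k-c_n)|^2\}+o(1).$$

The left side is positive, so $c_n$ is bounded. Let $c$ be a limit point, which does not depend on $k$ or $a$. Convolution with a nondegenerate normal density is one-to-one on probability laws. Hence $\tilde A_k$ has the law of $A_k+c$ for every $k$. This proves (ii).

**Step 6: the last assertion of (iii).** By Step 2 and (S.1), $T(A+Bx)$ and $\tilde A+\tilde Bx$ have the same law for almost every $x$, and so for all $x$ by continuity. After replacing $\theta$ by $T\theta$,

$$\sum_k\pi_kE(e^{i\xi'A_k})e^{i\xi'B_kx}=\sum_k\tilde\pi_kE(e^{i\xi'\tilde A_k})e^{i\xi'\tilde B_kx}.$$

For $\xi$ outside finitely many proper subspaces, different slope matrices give different exponentials in $x$. These are linearly independent, so the coefficients agree. By continuity they agree for all $\xi$, which proves the assertion. ∎

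### S2 Continuation with a normal component

Assume case (a). The law of $A+Bx$ is equivalent to Lebesgue measure for every $x$. For $x\in\mathcal X$, $P_\theta^x$ is carried by the range of $\tilde f$. So $\psi$ is defined almost everywhere.

Let $\phi$ be the $N(0,\sigma^2I_m)$ density, extended to complex arguments. For real $\xi$, put

$$\Phi_\xi(x)=E\int e^{i\xi'\psi(z)}\phi(z-A^\circ-Bx)\,dz,\qquad \tilde\Phi_\xi(x)=Ee^{i\xi'(\tilde A+\tilde Bx)}. \tag{S.5}$$

For complex $v$, we have $\int|\phi(z-v)|\,dz=\exp\{|\operatorname{Im}v|^2/(2\sigma^2)\}$. By (A1), both functions in (S.5) are therefore holomorphic near $\mathbb R^p$. They agree on $\mathcal X$, and hence on $\mathbb R^p$. Thus $\psi(A+Bx)$ has the law of $\tilde A+\tilde Bx$ for every real $x$. Applying $\tilde f$ gives $P_\theta^x=P_{\tilde\theta}^x$. ∎

### S3 Continuation without a normal component

Let $1=\mu_1\le\mu_2\le\cdots$, and put $M_0=1$ and $M_k=\mu_1\cdots\mu_k$. A smooth function belongs to $C^M$ if, on each compact set, its derivatives of order $k$ are bounded by $C^{k+1}k!M_k$ for some $C$. Call $M$ *admissible* if $\sum_k1/(k\mu_k)<\infty$. We use three classical facts.

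**(F1)** $C^M$ contains the analytic functions. It is closed under products, composition, and local inversion of maps with nonsingular derivative (Komatsu, 1979; Bierstone and Milman, 2004, Section 4). The resulting bounds at a point depend only on the bounds for the given maps at the corresponding points, and on a bound for the inverse of the derivative. Indeed, each term of order $k$ in the chain rule or inversion formula involves derivatives of orders $j_i\ge1$ with $\sum(j_i-1)=k-1$. Since $\prod M_{j_i}\le M_k$, the bounds reduce to the analytic case.

**(F2)** If $M$ is admissible, $C^M$ contains probability densities with arbitrarily small support (Hörmander, 1990, Theorem 1.3.5).

**(F3)** A smooth function on an interval with $|J^{(k)}|\le(Ck\log k)^k$ for $k\ge2$ vanishes identically if it vanishes on a subinterval (Hörmander, 1990, Theorem 1.3.8).

The next lemma is essentially due to Rudin (1962).

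**Lemma S2.** *If $J:\mathbb R\to\mathbb R$ belongs to $C^M$ for every admissible $M$ and vanishes on an open interval, then $J=0$.*

*Proof.* On a compact interval, put $a_k=(\sup|J^{(k)}|/k!)^{1/k}$. By (F3), it suffices to show that $a_k/\log k$ is bounded for $k\ge2$. Otherwise choose $3\le k_1<k_2<\cdots$ with $a_{k_j}\ge j2^j\log k_j$, and let $k_0=1$. Set $\mu_k=2^j\log k_j$ for $k_{j-1}<k\le k_j$. Then $\sum_k1/(k\mu_k)\le1+\sum_j2^{-j}$, so $M$ is admissible. But $M_{k_j}^{1/k_j}\le\mu_{k_j}\le a_{k_j}/j$, so $J\notin C^M$. ∎

Now assume case (b). Absorbing the center of $\mathcal X$ into the intercepts, let $\mathcal X=\{|x|<r\}$.

**Step 1: $\psi$ is a bi-Lipschitz bijection.** By (A4), every open subset of $\mathbb R^m$ has positive probability under $A+Bx$ for some $x\in\mathcal X$. The range of $\tilde f$ is closed by (A3), so it contains the range of $f$. Thus $\psi$ is a bi-Lipschitz embedding of $\mathbb R^m$ in $\mathbb R^{\tilde m}$.

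Its image carries the absolutely continuous measures $\tilde\rho_w(s)\,ds$, so it has Hausdorff dimension $\tilde m$. Hence $\tilde m=m$. The image is closed, and it is open by invariance of domain. So $\psi$ is onto.

**Step 2: $\psi^{-1}\in C^M$ for every admissible $M$.** By the change of variables formula,

$$\rho_w=|\det D\psi|\,(\tilde\rho_w\circ\psi)\quad\text{almost everywhere}, \tag{S.6}$$

and the determinant is bounded. If $w\in C^M$ has compact support, then (3.1) and (A3) give $\rho_w,\tilde\rho_w\in C^M$.

Fix $z_0$. By (F2) and mollification, the span in (A4) is unchanged when $w$ is restricted to $C^M$. Choose such functions $w_0,\dots,w_m$ for which $(\rho_{w_j}(z_0),\nabla\rho_{w_j}(z_0))$, $j=0,\dots,m$, is the standard basis of $\mathbb R^{m+1}$. The map

$$V=(\rho_{w_1},\dots,\rho_{w_m})/\rho_{w_0}$$

has derivative $I_m$ at $z_0$. By (S.6) and continuity, $\tilde\rho_{w_0}(\psi(z_0))\ne0$, and the corresponding map $\tilde V$ satisfies $V=\tilde V\circ\psi$ near $z_0$. Hence $\psi^{-1}=V^{-1}\circ\tilde V$ near $\psi(z_0)$, and (F1) applies.

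**Step 3: sweeping.** Fix a unit vector $e\in\mathbb R^p$ and consider the random paths

$$\gamma(t)=A+tBe,\qquad \tilde\gamma(t)=\psi^{-1}(\tilde A+t\tilde Be).$$

Their speeds are bounded by a constant $C_0$, and $\gamma(t)$ and $\tilde\gamma(t)$ have the same law for $|t|<r$. Define the locally finite signed measure

$$R(dz,dt)=1\{t>0\}\,\big[P\{\gamma(t)\in dz\}-P\{\tilde\gamma(t)\in dz\}\big]\,dt.$$

Let $\ell(z)=(1+|z|^2)^{1/2}/(2C_0)$. For a polynomial $q$, put

$$J(a)=\int q(z)\,1\{t+\ell(z)\le a\}\,R(dz,dt).$$

The region of integration is bounded, and $J(a)=0$ for $a<0$.

Fix an admissible $M$. By (F2), choose $\eta\in C^M$ with $\eta=0$ on $(-\infty,0]$ and $\eta=1$ on $[r/2,\infty)$. Since $R$ vanishes on $\{t<r\}$, we have $R=\eta(t)R$. Along either path, $h_\gamma(t)=t+\ell(\gamma(t))$ has derivative in $[1/2,3/2]$. Therefore

$$J(a)=Ej_\gamma(a)-Ej_{\tilde\gamma}(a),\qquad j_\gamma(a)=\int_0^{h_\gamma^{-1}(a)}q(\gamma(t))\,\eta(t)\,dt.$$

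Fix $a_0$, and let $a\le a_0$ and $t=h_\gamma^{-1}(a)$. If $t\le0$, then $j_\gamma$ and all its derivatives vanish at $a$. If $t>0$, then $t\le a_0$, and the arc $\gamma([0,t])$ lies in the compact set $\{\ell\le a_0\}$. At times when either path lies in this set, its derivatives satisfy $C^M$ bounds with nonrandom constants, by Step 2 and (A3).

By (F1), the derivatives of order $k$ of $j_\gamma$ and $j_{\tilde\gamma}$ are therefore bounded on $(-\infty,a_0]$ by $C^{k+1}k!M_k$, with $C$ nonrandom. Differentiating under the expectations gives $J\in C^M$.

The function $J$ depends on neither $M$ nor $\eta$, so Lemma S2 gives $J=0$. For each $a$, the compactly supported signed measure $F\mapsto R\{z\in F,\ t+\ell(z)\le a\}$ thus has zero moments, and so it vanishes. Since $(z,t)\mapsto(z,t+\ell(z))$ is a homeomorphism, $R=0$.

By weak continuity in $t$, $\gamma(t)$ and $\tilde\gamma(t)$ have the same law for every $t>0$. As $e$ was arbitrary, $P_\theta^x=P_{\tilde\theta}^x$ for all $x$. This completes the proof of Theorem 3.1. ∎

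### S4 Proof of Theorem 3.2

As in Section S2, $\psi$ is defined almost everywhere. Define $\Phi_\xi(x)$ for $x\in\mathbb C^m$ and $\tilde\Phi_\xi(v)$ for $v\in\mathbb C^{\tilde m}$ by (S.5). The slopes are bounded, so both functions are entire. Moreover $\Phi_\xi(x)$ is jointly continuous in $(\xi,x)$, and

$$\Phi_0=1,\qquad|\Phi_\xi(x)|\le e^{C|\operatorname{Im}x|^2}. \tag{S.7}$$

Call $v$ a *partner* of $x$ if $\Phi_\xi(x)=\tilde\Phi_\xi(v)$ for all real $\xi$. By assumption, $\tilde g(u)$ is a partner of $g(u)$. Note that $E\tilde B$ is invertible by (A6).

**Step 1: the partners of a bounded set are bounded.** Suppose that $x_n$ is bounded and has partners $v_n$ with $|v_n|\to\infty$ and $v_n/|v_n|\to\omega$. Use the frequency $\xi/|v_n|$ and let $n\to\infty$. This gives $1=Ee^{i\xi'\tilde B\omega}$ for every real $\xi$. Differentiating at $\xi=0$ gives $(E\tilde B)\omega=0$, a contradiction. In particular, the set $\mathcal D\subset\mathbb C^m$ of points that have a partner is closed.

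**Step 2: every $x$ has a unique partner $\chi(x)$, and $\chi$ is entire.** Let $e_j$ be the coordinate vectors of $\mathbb R^{\tilde m}$, and put $W_t(v)=(\tilde\Phi_{te_j}(v))_j$. By dominated convergence, as $t\to0$,

$$t^{-1}\{W_t(v)-W_t(0)\}\to i(E\tilde B)v$$

locally uniformly, and hence together with derivatives. On any given open ball, $W_t$ is therefore biholomorphic onto an open set when $t$ is small.

Fix $x_1\in\mathcal D$. By Step 1, take a ball containing the partners of all points near $x_1$, and choose $t$ for this ball. Then $\chi_1(x)=W_t^{-1}\{(\Phi_{te_j}(x))_j\}$ is holomorphic near $x_1$, and it is the only possible partner of $x$. Near $x_1$, the set $\mathcal D$ is thus the common zero set of the holomorphic functions $\Phi_\xi-\tilde\Phi_\xi\circ\chi_1$.

Since $\mathcal D$ contains a real ball, the identity theorem shows that its interior is nonempty. The same theorem shows that its interior is closed. Hence $\mathcal D=\mathbb C^m$. The resulting entire map $\chi$ satisfies $\tilde g=\chi\circ g$. It is real on a real ball, and so on $\mathbb R^m$.

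**Step 3: $\chi$ has degree at most two.** Fix $e\in\mathbb R^m$ and write $v(\zeta)=\chi(\zeta e)=\sum_kv_k\zeta^k$, with real vectors $v_k$. Take a fine finite net of the unit sphere of $\mathbb R^{\tilde m}$ and shrink it by a small factor. By (A6), we obtain vectors $\xi_j$ and a constant $c_1>0$ with two properties. First, $\Phi_{\xi_j}(0)\ne0$ for all $j$. Second, for each real $y$, some $j$ satisfies $\xi_j'\tilde By\ge c_1|y|$ almost surely.

For each $\zeta$, one factor of $F(\zeta)=\prod_j\Phi_{\xi_j}(\zeta e)$ therefore has modulus at most $\exp\{-c_1|\operatorname{Im}v(\zeta)|\}$. Bounding the others by (S.7),

$$\log|F(\zeta)|\le C|\zeta|^2-c_1|\operatorname{Im}v(\zeta)|.$$

Since $F(0)\ne0$, Jensen's formula gives $\int_0^{2\pi}|\operatorname{Im}v(re^{i\vartheta})|\,d\vartheta=O(r^2)$ as $r\to\infty$. For $k\ge1$,

$$v_kr^k=\frac i\pi\int_0^{2\pi}\operatorname{Im}v(re^{i\vartheta})\,e^{-ik\vartheta}\,d\vartheta.$$

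Hence $v_k=0$ for $k\ge3$.

**Step 4: $\chi$ is affine.** Suppose that $v_2\ne0$. Let $\xi$ be a positive multiple of $v_2$, small enough that $\Phi_\xi(0)\ne0$. By (A6), $\xi'\tilde Bv_2\ge c_2>0$ almost surely. Put

$$\Psi(\zeta)=e^{-ic_2\zeta^2}\Phi_\xi(\zeta e)=e^{-ic_2\zeta^2}\tilde\Phi_\xi(v(\zeta)).$$

In the first quadrant $\operatorname{Im}\zeta^2\ge0$, so the second expression gives $|\Psi(\zeta)|\le e^{C|\zeta|}$. The first expression and (S.7) give

$$|\Psi(re^{-i\vartheta})|\le\exp\{r^2(C\sin^2\vartheta-c_2\sin2\vartheta)\}.$$

For small $\delta>0$, this is at most 1 when $0\le\vartheta\le\delta$. When $\vartheta=\delta$, it is at most $e^{-c_3r^2}$ for some $c_3>0$.

The sector $-\delta\le\arg\zeta\le\pi/2$ has opening less than $\pi$. Multiplying $\Psi$ by $e^{-a\zeta}$, for a suitable complex $a$, makes it bounded there. Map the sector onto the upper half-plane by a rotation and a power. We obtain a bounded holomorphic function $\Psi_1$, continuous up to the real line, with

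$$\log|\Psi_1(s)|\le-c_4s^{1+2\delta/\pi}\quad\text{for large }s>0,$$

where $c_4>0$. Any such function that is not identically zero satisfies $\int(1+s^2)^{-1}\log|\Psi_1(s)|\,ds>-\infty$ (Koosis, 1988, Chapter III). Hence $\Psi=0$, which contradicts $\Psi(0)\ne0$. So $v_2=0$ for every $e$, and $\chi(x)=Sx+b$.

**Step 5: reduction to Theorem 3.1.** We have $\tilde g=Sg+b$. The range of $\tilde g$ contains a ball, so $S$ has rank $\tilde m$. The model (2.1) with transformation $\tilde H$ and coefficients $(\tilde A+\tilde Bb,\tilde BS)$ then satisfies (A1) and has $\tilde K$ clusters. For every $x\in\mathbb R^m$, it gives the same law as $f(A+Bx)$.

The first model satisfies (A1) by (A6). It also satisfies (A5), because $y'B^{-1}y>0$ for $y\ne0$. Theorem 3.1 now gives $\tilde m=m$, so that $S$ is invertible, and it gives the remaining conclusions. ∎

### S5 Proof of Theorem 3.3

Condition on $X_1,\dots,X_n$. Then $D_n(\theta_0)$ is the norm of an average of independent centered Hilbert space variables, each with second moment at most 1. Its mean is at most $n^{-1/2}$. Changing one $Y_i$ changes it by at most $\sqrt2/n$. The bounded differences inequality gives

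$$P\{D_n(\theta_0)>n^{-1/2}+t\}\le e^{-nt^2}.$$

Thus $D_n(\theta_0)\le\lambda_n$ with probability at least $1-\alpha_n$, and on this event $\widehat K\le K_0$. This proves (i).

By the Borel–Cantelli lemma, almost surely $\widehat K\le K_0$ and $D_n(\widehat\theta)\le\lambda_n$ for all large $n$. Almost surely, the empirical law of $(X_i,Y_i)$ also converges weakly to the true law $P_0$. Fix a sample path with these properties, and put

$$\Pi_n=\frac1n\sum_{i=1}^n\delta_{X_i}\otimes P_{\widehat\theta}^{X_i}.$$

The Gaussian kernel norm metrizes weak convergence of probability laws on Euclidean space (Sriperumbudur, 2016). Hence $\Pi_n\to P_0$ weakly.

By tightness, the range of $\widehat f$ meets a fixed ball. Translate the latent coordinates so that $\widehat f(0)$ is bounded. Under the fitted model, with $X$ drawn from its empirical law,

$$|A|\le\Gamma|Y-\widehat f(0)|+\Gamma|X|.$$

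So the laws $\widehat Q$ are tight. By the Arzelà–Ascoli and Prohorov theorems, every subsequence has a further subsequence along which $\widehat m=m$ is constant, $\widehat f\to f$ locally uniformly, and $\widehat Q\to Q$ weakly. The limit $\theta=(m,f,Q)$ belongs to $\Theta$, and $K(\theta)\le\liminf\widehat K$ along this subsequence.

Passing to the limit in $\Pi_n$ shows that $P_\theta^x=P_{\theta_0}^x$ for almost every $x$ under the law of $X$. Both sides are weakly continuous in $x$, so they agree on $\mathcal X$. Theorem 3.1, with $\theta_0$ as the first model, gives $m=m_0$ and $K(\theta)=K_0$. Since the subsequence was arbitrary and eventually $\widehat K\le K_0$, this proves (ii).

If $K_0<\infty$, Theorem 3.1 also gives an affine map $T$ with $TQ=Q_0$. Under (A5), it can be chosen so that $f\circ T^{-1}=f_0$ almost everywhere, and hence everywhere by continuity. Take a metric for the convergence asserted in (iii). The infimum over $T$ of the distance from $T\widehat\theta$ to $\theta_0$ tends to zero along a further subsequence of every subsequence. It therefore tends to zero, which proves (iii). ∎

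### S6 Verification of Condition (A4)

Assume (A2), (A3) and (A5). The density $\rho(z,x)=E\phi(z-A^\circ-Bx)$ and its gradient in $z$ are bounded and analytic in $x$. If (A4) fails at $z$, there is $(c,e)\ne0$ with

$$c\rho(z,x)+e'\nabla_z\rho(z,x)=0$$

for $x\in\mathcal X$, and hence for all $x\in\mathbb R^p$. By (S.1), $c\Lambda_\tau(z,x)+e'\nabla_z\Lambda_\tau(z,x)=0$ for all $x$ and $\tau$.

As $\tau\to0$, we have $\Lambda_\tau\to1$ and $\nabla_z\Lambda_\tau=O(\tau^{1/2})$, so $c=0$. Next, $\tau^{-1}\nabla_x(e'\nabla_z\Lambda_\tau)\to2\Omega e$, so $e=0$. This contradiction proves (A4).

Suppose now that $K<\infty$, and perturb the densities of the $A_k$ within a fixed compact set. The functions $\rho_w$ change only on a compact set of $z$, on which finitely many $w$ already give the full span. So (A4) persists if the perturbations are small in $C^1$. A nonzero perturbation of this kind destroys analyticity, and hence (A2). ∎
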